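\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\vr}{\varrho}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vr}{V^{\mathrm r}}
\newcommand{\Vu}{\overline V}
\newcommand{\Js}{J_{\mathrm s}}
\allowdisplaybreaks

\title{The Minimax Gap for Optimal Dividends Under Model Uncertainty}
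\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the dividend game of Chakraborty, Cohen, and Young, in which an adverse player distorts the drift of a Brownian surplus and pays a discounted relative-entropy penalty. We show that this game has no value whenever the initial surplus and the ambiguity parameter $\kappa$ are positive: a private coin toss between two thresholds strictly beats every non-randomized strategy. The upper value is at most twice the lower value if the running reward is concave, and the factor two is sharp. For all rewards in their class, the factor is at most three. For zero running reward and large initial surplus, we compute the value of the randomized game; the gap is of order $\kappa^2$ for small $\kappa$ and $1/\kappa$ for large $\kappa$. If the penalty is charged only until ruin, a saddle point exists for concave rewards but can fail to exist for convex ones.
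\end{abstract}

\maketitle

\section{Introduction}\label{sec_1}

In the dividend problem of De Finetti \cite{DeF}, an insurer weighs early payments to its shareholders against the risk of ruin. When the surplus is a Brownian motion with known drift, it is optimal to pay out everything above a threshold; see Asmussen and Taksar \cite{AT}. Chakraborty, Cohen, and Young \cite{CCY} proved that a threshold remains optimal when the insurer distrusts the drift. Later work on robust dividends includes Chen, Park, and Wong \cite{CPW}, who treat Maenhout preferences, and Boonen, Dela Vega, and Garces \cite{BDG}, who treat collaborating business lines.

In \cite{CCY}, the insurer picks a dividend process $D$, an adverse player answers with a measure $\Q$, and the insurer receives
\[
J(x,D,\Q;\kappa)=\E^\Q\Big[\int_0^\tau e^{-\vr t}\big(f(X_t)dt+dD_t\big)\Big]+\frac1\kappa L^\vr(\Q\|\PP).
\]
Here $X$ is the surplus, $\tau$ is the time of ruin, $f$ is a running reward, and $L^\vr$ is the discounted relative entropy with respect to the reference model $\PP$. That paper determines the lower value $V=\sup_D\inf_\Q J$ and a Stackelberg equilibrium, in which the distortion of the drift reacts to the insurer's strategy.

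We ask whether this equilibrium can be improved to a saddle point, that is, whether $V$ equals the upper value $\Vu=\inf_\Q\sup_DJ$. A saddle point would provide one worst-case model under which the robust threshold is optimal in the ordinary sense. It would also show that the insurer gains nothing from a lottery over strategies. Hansen, Sargent, Turmuhambetova, and Williams \cite{HSTW} give conditions under which the order of moves is immaterial in robust control of diffusions.

For the dividend game, the answer is no for every $x>0$ and $\kappa>0$. The reason is that entropy spent after ruin is wasted. If the insurer privately randomizes its threshold, then the adverse player does not know when ruin occurs and must waste some. Writing $\Vr$ for the best payoff that randomization guarantees, we prove for concave $f$ that
\[
V<\Vr\le\Vu\le 2V,
\]
and that $\Vr/V$ can be arbitrarily close to $2$. The ratio approaches $2$ at a level of ambiguity for which \cite{CCY} prescribes immediate liquidation.

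That randomization can hedge ambiguity is an observation of Raiffa \cite{Rai}; see also Saito \cite{Sai} and Delage, Kuhn, and Wiesemann \cite{DKW}. Reppen, Rochet, and Soner \cite{RRS} point out that ruin makes the set of dividend strategies non-convex, so the usual minimax theorems do not apply. Two of our tools have precedents. Driving the worst-case model by an uncontrolled copy of the state is a device from \cite{HSTW}; ruin forces us to reflect this copy at zero. Randomized equilibria built from reflected processes appear in De Angelis and Ekstr\"om \cite{DE}, and De Angelis, Gensbittel, and Villeneuve \cite{DGV} use randomized strategies in a dividend game between competing firms. We know of no earlier result on the minimax gap in the robust dividend problem.

Under the assumption of \cite{CCY} on $f$, we
\begin{itemize}\itemsep0em
\item show that a coin toss between two thresholds guarantees more than $V$ (Theorem \ref{thm_gap});
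\item prove that $\Vu\le 2V$ for concave $f$, with a sharp constant, and that $\Vu\le3V$ in general (Theorem \ref{thm_gap});
\item show that, if the penalty stops at ruin, a saddle point exists for concave $f$ but not for all convex $f$ (Theorem \ref{thm_stop});
\item compute $\Vr=\Vu$ for $f\equiv0$ and large $x$, and construct an optimal lottery when $\kappa$ is below half the liquidation level (Theorem \ref{thm_exact}).
\end{itemize}

Section \ref{sec_2} sets up the game and recalls what we need from \cite{CCY}. Section \ref{sec_3} bounds the gap from below and from above. Section \ref{sec_4} solves the randomized game and describes how the gap depends on $\kappa$.

\section{The stochastic model}\label{sec_2}

\subsection{The game and its three values}

Let $W$ be the coordinate process on Wiener space, with law $\PP$ and right-continuous filtration $\{\calF_t\}$. Fix $m,\sigma,\vr>0$. Without dividends, the surplus is $\hat X_t=x+mt+\sigma W_t$.

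\begin{definition}
The set $\calA(x)$ consists of the adapted, non-decreasing, right-continuous processes $D$ with $D_{0^-}=0$ such that $X=\hat X-D$ satisfies $D_t-D_{t^-}\le X_{t^-}$ up to and including the ruin time $\tau=\inf\{t\ge0:X_t=0\}$. The set $\calQ$ consists of the measures $\Q$ whose density on each $\calF_t$ is
\[
\exp\Big\{\int_0^t\xi_sdW_s-\frac12\int_0^t\xi_s^2ds\Big\},
\]
in which the {\rm kernel} $\xi$ is progressively measurable, $\E^\PP\int_0^\infty e^{-\vr s}\xi_s^2ds<\infty$, and $\E^\PP\exp\{\frac12\int_0^t\xi_s^2ds\}<\infty$ for all $t$.
\end{definition}

Under $\Q$, the process $\hat X$ has drift $m+\sigma\xi$. For a process $\eta$ and a stopping time $S$, put
\[
\|\eta\|^2_{\Q,S}=\E^\Q\int_0^Se^{-\vr t}\eta_t^2dt,\qquad \|\eta\|_\Q=\|\eta\|_{\Q,\infty}.
\]
The discounted relative entropy is $L^\vr(\Q\|\PP)=\frac12\|\xi\|_\Q^2$. With $R(D)=\int_{[0,\tau]}e^{-\vr t}(f(X_t)dt+dD_t)$, define
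\[
J(x,D,\Q;\kappa)=\E^\Q R(D)+\frac1{2\kappa}\|\xi\|_\Q^2,\qquad
\Js(x,D,\Q;\kappa)=\E^\Q R(D)+\frac1{2\kappa}\|\xi\|_{\Q,\tau}^2 .
\]
These are the payoffs (2.4) and (2.9) of \cite{CCY}; we use the numbering of the arXiv version. We omit $\kappa$ when it is fixed. The following is Assumption 3.1 of \cite{CCY}, and it is in force throughout.

\begin{assumption}\label{as_f}
The reward $f$ is non-decreasing, vanishes at $0$, and has Lipschitz constant $\vr-\delta$ for some $\delta\in(0,\vr]$.
\end{assumption}

\begin{definition}
A {\rm randomized strategy} $\pi$ is a jointly measurable family $(D^{(j)})$ in $\calA(x)$ together with a probability distribution for the real index $j$. Its payoff $J(x,\pi,\Q)$ is the average of $J(x,D^{(j)},\Q)$ over $j$.
\end{definition}

Thus, the adverse player knows $\pi$, but $\Q$ cannot depend on the outcome $j$. Set
\[
V=\sup_D\inf_\Q J,\qquad \Vr=\sup_\pi\inf_\Q J,\qquad \Vu=\inf_\Q\sup_DJ .
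\]
Then $V\le\Vr\le\Vu$. The lower value of $\Js$ is also $V$, because an adverse player who knows $D$ can switch off the kernel at $\tau$. We write $V(x;0)$ for the value of the problem without ambiguity.

\subsection{The lower value}

We use the following part of \cite[Theorem 3.1]{CCY}.

\begin{theorem}[Chakraborty, Cohen, and Young]\label{thm_CCY}
For $\kappa\ge0$, the function $V=V(\cdot;\kappa)$ is concave, and it is the unique $C^2(\R_+)$ solution of $\max\{h,1-V'\}=0$ with $V(0)=0$, in which
\[
h=\tfrac12\sigma^2V''+mV'-\tfrac12\sigma^2\kappa(V')^2-\vr V+f .
\]
If $\kappa\ge2m/\sigma^2$, then $V(x)=x$, and we set $\beta_\kappa=0$. Otherwise, there is $\beta_\kappa\in(0,m/\delta]$ such that $h=0$ on $[0,\beta_\kappa]$ and $V'=1$ on $[\beta_\kappa,\infty)$.
\end{theorem}

If $\kappa<2m/\sigma^2$, then $V'(0)>1$, since otherwise $V'\equiv1$ and $h(0)>0$. Hence, $V(x)>x$ for all $x>0$ in that case.

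\begin{remark}
Theorem 3.1(3) of \cite{CCY} contains the identity $V=\sup_DJ(x,D,\Q^\kappa)$. There, $\Q^\kappa$ has kernel $-\kappa\sigma V'(X_t)$, so it changes with $D$. Our results do not contradict that identity. They determine whether one measure can serve for all $D$.
\end{remark}

\section{The minimax gap}\label{sec_3}

\subsection{Threshold strategies}

For $b\ge0$, the $b$-threshold strategy is $D^b_t=(\max_{s\le t}\hat X_s-b)^+$, with surplus $X^b$ and ruin time $\tau^b$. In particular, $D^0$ is immediate liquidation. We write $\hat\tau$ for the ruin time of $\hat X$, that is, of the strategy $D\equiv0$. For $\kappa>0$ and $D\in\calA(x)$, let
\[
\xi^D_t=-\kappa\sigma V'(X_t)\one_{\{t<\tau\}}.
\]
Abbreviate $\beta=\beta_\kappa$ and $\xi^*=\xi^{D^\beta}$, and let $\Q^*$ have kernel $\xi^*$. The first lemma is the verification argument of \cite{CCY} with its remainder terms retained.

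\begin{lemma}\label{lem_ver}
For all $\Q\in\calQ$, $D\in\calA(x)$, and $b\ge0$,
\begin{align}
\Js(x,D,\Q)&\le V(x)+\frac1{2\kappa}\|\xi-\xi^D\|^2_{\Q,\tau},\label{ver_up}\\
V'(b)\,\Js(x,D^b,\Q)&\ge V(x)+\frac1{2\kappa}\|\xi-\xi^{D^b}\|^2_{\Q,\tau^b}+\E^\Q\int_0^{\tau^b}e^{-\vr t}h(X^b_t)dt.\label{ver_low}
\end{align}
In particular, $\Js(x,D^\beta,\Q)\ge V(x)$ and
\begin{equation}\label{ver_star}
J(x,D^\beta,\Q)\ge V(x)+\frac1{2\kappa}\|\xi-\xi^*\|_\Q^2 .
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, before ruin the $dt$-term of $e^{-\vr t}V(X_t)$ under $\Q$ is
\[
e^{-\vr t}\Big(h(X_t)-f(X_t)-\frac{\xi_t^2}{2\kappa}+\frac{(\xi_t-\xi^D_t)^2}{2\kappa}\Big),
\]
and the stochastic integral has a bounded integrand. A dividend lowers $V(X)$ by at least the amount paid. Under $D^b$, concavity shows that it lowers $V(X)$ by at most $V'(b)$ times that amount. Take expectations at $\tau\wedge t$ and let $t\to\infty$. For \eqref{ver_up}, use $h\le0\le V$. For \eqref{ver_low}, use $V'(b)\ge1$ and the boundedness of $X^b$. Adding the penalty incurred after $\tau^\beta$ gives \eqref{ver_star}.
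\end{proof}

\begin{lemma}\label{lem_stab}
Let $\Q_n\in\calQ$ have kernels $\xi^n$ with $\|\xi^n-\xi^*\|_{\Q_n}\to0$. Then $\|\eta\|_{\Q_n}\to\|\eta\|_{\Q^*}$ for every bounded progressively measurable $\eta$, and $\liminf_nJ(x,D,\Q_n)\ge J(x,D,\Q^*)$ for every $D\in\calA(x)$.
\end{lemma}

\begin{proof}
On $\calF_t$, the relative entropy of $\Q_n$ with respect to $\Q^*$ is at most $\frac12e^{\vr t}\|\xi^n-\xi^*\|_{\Q_n}^2$. By Pinsker's inequality, $\Q_n\to\Q^*$ in total variation on each $\calF_t$. This gives the first claim. Taking $\eta=\xi^*$ and using the triangle inequality, we get $\|\xi^n\|_{\Q_n}\to\|\xi^*\|_{\Q^*}$. Finally, $R(D)$ is an increasing limit of bounded variables, each measurable with respect to some $\calF_t$. Therefore, $\liminf_n\E^{\Q_n}R(D)\ge\E^{\Q^*}R(D)$.
\end{proof}

\subsection{Bounds on the gap}

\begin{theorem}\label{thm_gap}
Let $x>0$ and $\kappa>0$.
\begin{enumerate}
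\item[$(1)$] A lottery between two threshold strategies guarantees strictly more than $V(x;\kappa)$. Hence, $V(x;\kappa)<\Vr(x;\kappa)\le\Vu(x;\kappa)$.
\item[$(2)$] If $f$ is concave, then $\Vu(x;\kappa)\le2V(x;\kappa)$. In general, $\Vu(x;\kappa)\le3V(x;\kappa)$.
\item[$(3)$] If $f\equiv0$ and $\kappa=2m/\sigma^2$, then $\Vr(x;\kappa)/V(x;\kappa)\to2$ as $\vr\to0^+$.
\end{enumerate}
\end{theorem}

Although $J$ and $\Js$ have the same lower value, their upper values behave differently.

\begin{theorem}\label{thm_stop}
Let $x>0$ and $\kappa>0$.
\begin{enumerate}
\item[$(1)$] If $f$ is concave, then there is $\Q^\circ\in\calQ$ such that, for all $D$ and $\Q$,
\[
\Js(x,D,\Q^\circ)\le V(x)\le\Js(x,D^\beta,\Q).
\]
\item[$(2)$] If $\kappa<2m/\sigma^2$, then there is a convex $f$ satisfying Assumption \ref{as_f} for which $\inf_\Q\sup_D\Js(x,D,\Q)>V(x)$.
\end{enumerate}
\end{theorem}

Both theorems rest on four propositions, which are proved in Section \ref{sec_proofs}.

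\begin{proposition}\label{prop_coin}
If $x>0$ and $0<\kappa<2m/\sigma^2$, then there are $b\in(0,\beta)$ and $\theta\in(0,1)$ such that
\[
\inf_\Q\big\{(1-\theta)J(x,D^\beta,\Q)+\theta J(x,D^b,\Q)\big\}>V(x).
\]
\end{proposition}

\begin{proposition}\label{prop_shadow}
Let $f$ be concave, and let $\zeta\le0$ be bounded and progressively measurable. There is a bounded progressively measurable $\xi^\circ$ such that the measure $\Q$ with kernel $\zeta+\xi^\circ$ satisfies
\[
\E^\Q R(D)+\frac1{2\kappa}\|\xi^\circ\|^2_{\Q,\tau}\le V(x)\qquad\text{for all }D\in\calA(x).
\]
\end{proposition}

\begin{proposition}\label{prop_limit}
If $f\equiv0$, $\theta\in(0,1)$, and $k=2m\theta/\sigma^2$, then $V(x;k)\to x/\theta$ as $\vr\to0^+$.
\end{proposition}

\begin{proposition}\label{prop_convex}
Let $x>0$ and $0<\kappa<2m/\sigma^2$, and let $\beta$ be the threshold for zero reward. If $f(z)=(\vr-\delta)(z-\beta)^+$ and $\delta>0$ is small enough, then
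\[
\inf_\Q\tfrac12\big\{\Js(x,D^\beta,\Q)+\Js(x,D^{2\beta},\Q)\big\}>V(x).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_stop}]
Part (1) follows from Proposition \ref{prop_shadow} with $\zeta=0$ and from Lemma \ref{lem_ver}. Part (2) follows from Proposition \ref{prop_convex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_gap}]
Suppose the insurer follows $\pi$ with probability $\theta$ and liquidates at once otherwise. Its payoff against $\Q$ is $(1-\theta)x+\theta J(x,\pi,\Q;\theta\kappa)$. Consequently,
\begin{equation}\label{scale}
\Vr(x;\kappa)\ge(1-\theta)x+\theta\Vr(x;\theta\kappa)\ge(1-\theta)x+\theta V(x;\theta\kappa),
\end{equation}
and a lottery between the thresholds $0$ and $\beta_{\theta\kappa}$ guarantees the right side.

(1) For $\kappa<2m/\sigma^2$, use Proposition \ref{prop_coin}. For larger $\kappa$, choose $\theta$ with $0<\theta\kappa<2m/\sigma^2$. The right side of \eqref{scale} then exceeds $x=V(x;\kappa)$.

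(2) Given $\Q$ with kernel $\xi$, let $\hat\Q$ have kernel $\xi_t\one_{\{t<\hat\tau\}}$. The two measures agree on $\calF_{\hat\tau\wedge t}$ for every $t$. Every strategy has $\tau\le\hat\tau$ and $f(X)\le f(\hat X)$ until ruin. Therefore,
\begin{equation}\label{split}
J(x,D,\hat\Q)\le\E^\Q\int_{[0,\tau]}e^{-\vr t}dD_t+\Js(x,0,\Q),
\end{equation}
in which $0$ denotes the strategy that never pays. If $f$ is concave, take $\Q=\Q^\circ$. By Theorem \ref{thm_stop}(1), each term on the right is at most $V(x)$.

For general $f$, let $\tilde V\le V$ be the lower value for zero reward. Apply Proposition \ref{prop_shadow} to the zero reward, with $\zeta_t=-\kappa\sigma V'(\hat X_t)\one_{\{t<\hat\tau\}}$. For the resulting $\Q$, the first term on the right of \eqref{split} is at most $\tilde V(x)$. By \eqref{ver_up} and the proposition, both used with $D\equiv0$, the second term is at most
\[
V(x)+\frac1{2\kappa}\|\xi^\circ\|^2_{\Q,\hat\tau}\le V(x)+\tilde V(x).
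\]
Thus, $\Vu\le V+2\tilde V\le3V$.

(3) Here $V(x;\kappa)=x$. By \eqref{scale} and Proposition \ref{prop_limit}, $\liminf_{\vr\to0^+}\Vr(x;\kappa)\ge(2-\theta)x$ for every $\theta\in(0,1)$. Part (2) gives the matching upper bound.
\end{proof}

\subsection{Proofs of Propositions \ref{prop_coin}--\ref{prop_convex}}\label{sec_proofs}

\begin{proof}[Proof of Proposition \ref{prop_coin}]
\emph{Step 1: A slightly lower threshold earns more than $V(x)$ against $\Q^*$.}
Let $b=\beta-\ep$ with $0<\ep<(x\wedge\beta)/2$. Then $\tau^b\le\tau^\beta$, and $|\xi^*|\ge\kappa\sigma$ before $\tau^\beta$. Since $h=0$ on $[0,\beta]$, inequality \eqref{ver_low} gives
\begin{equation}\label{waste}
J(x,D^b,\Q^*)\ge\frac{V(x)}{V'(\beta-\ep)}+\frac{\kappa\sigma^2}2\,\E^{\Q^*}\int_{\tau^b}^{\tau^\beta}e^{-\vr t}dt .
\end{equation}
Because $V'(\beta)=1$ and $V''(\beta)=0$, the first term is $V(x)-o(\ep)$.

To bound the second term, let $\phi(z)=z(2\beta-z)$, so that $\phi(0)=\phi'(\beta)=0$. The drift of $X^\beta$ under $\Q^*$ is bounded. It\^o's formula on $[\tau^b,\tau^\beta]$ therefore yields a constant $C>0$, independent of $\ep$, with
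\[
\E^{\Q^*}\big[e^{-\vr\tau^b}\phi(X^\beta_{\tau^b})\one_{\{\tau^b<\infty\}}\big]\le C\,\E^{\Q^*}\int_{\tau^b}^{\tau^\beta}e^{-\vr t}dt .
\]
Let $E\in\calF_1$ be the event that $\hat X$ enters $[\beta,\infty)$ before it falls to $x/2$ and that $\tau^\beta\le1$. This event does not depend on $\ep$, and it has positive probability under $\PP$, hence under $\Q^*$. On $E$, the surplus $X^b$ stays positive until $\hat X$ enters $[\beta,\infty)$, and from then on $X^\beta-X^b=\ep$. So $X^\beta_{\tau^b}=\ep$ on $E$, and the left side above is at least $e^{-\vr}\beta\ep\,\Q^*(E)$. By \eqref{waste}, $J(x,D^b,\Q^*)>V(x)$ for small $\ep$. Fix such a $b$.

\emph{Step 2: A small weight on $b$ suffices.}
If no $\theta$ works, then there are $\theta_n\to0^+$ and $\Q_n$ with
\[
(1-\theta_n)J(x,D^\beta,\Q_n)+\theta_nJ(x,D^b,\Q_n)\le V(x)+\theta_n^2 .
\]
Since $J\ge0$, we get $\limsup_nJ(x,D^\beta,\Q_n)\le V(x)$, so $\|\xi^n-\xi^*\|_{\Q_n}\to0$ by \eqref{ver_star}. Since $J(x,D^\beta,\Q_n)\ge V(x)$, we also get $J(x,D^b,\Q_n)\le V(x)+\theta_n$. Lemma \ref{lem_stab} now gives $J(x,D^b,\Q^*)\le V(x)$, which contradicts Step 1.
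\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_shadow}]
If $\kappa\ge2m/\sigma^2$, take $\xi^\circ\equiv-\kappa\sigma$. Then
\[
m+\sigma(\zeta+\xi^\circ)-\vr X\le-\frac{(\xi^\circ)^2}{2\kappa}-f(X)
\]
before ruin, and It\^o's formula for $e^{-\vr t}X_t$ gives the claim.

Suppose $\kappa<2m/\sigma^2$. Using the two-sided Skorokhod map \cite{KLRS}, define a shadow surplus
\[
Y_t=x\wedge\beta+mt+\sigma W_t-\sigma\int_0^t\zeta_sds+\ell_t-C_t\in[0,\beta],
\]
in which the continuous non-decreasing processes $\ell$ and $C$ start at $0$ and grow only when $Y=0$ and $Y=\beta$, respectively. The process $Y$ does not depend on $D$. Put $p=V'$ and $\xi^\circ=-\kappa\sigma p(Y)$. Under $\Q$, the drift of $Y$ is $\mu(Y)$, with $\mu=m-\sigma^2\kappa p$.

Let $\calL\phi=\frac12\sigma^2\phi''+\mu\phi'-\vr\phi$. The equation $h=0$ shows that $p'$ is Lipschitz on $[0,\beta]$, so It\^o's formula applies to $p$. It also gives
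\[
\calL V=-f-\tfrac12\sigma^2\kappa p^2,\qquad \calL p=-f'\quad\text{a.e. on }[0,\beta].
\]

Fix $D$, and evaluate the tangent to $V$ at the shadow surplus:
\[
\Phi_t=V(Y_t)+p(Y_t)(X_t-Y_t).
\]
Then $\Phi_{0^-}=V(x)$, and $\Phi\ge V(X)\ge0$ on $[0,\tau]$ by concavity. The difference $X-Y$ has finite variation, with $d(X-Y)=\sigma\zeta\,dt-dD-d\ell+dC$. Using $p'(\beta)=0$, we obtain, up to a local martingale,
\begin{align*}
d\Phi-\vr\Phi\,dt={}&-\Big(f(Y)+f'(Y)(X-Y)+\frac{(\xi^\circ)^2}{2\kappa}-\sigma\zeta p(Y)\Big)dt\\
&-p(Y)\,dD+p'(0)X\,d\ell .
\end{align*}
We have $f(Y)+f'(Y)(X-Y)\ge f(X)$ by concavity of $f$. Also, $\zeta\le0$, $p\ge1$, and $p'(0)\le0$. Hence, the right side is at most $-\big(f(X)+(\xi^\circ)^2/(2\kappa)\big)dt-dD$. Discount, localize, and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_limit}]
Let $s=1/\theta$ and $p=V'(\cdot;k)$. On $[0,\beta_k]$,
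\[
p'=-kp(s-p)+2\vr V/\sigma^2 .
\]
Since $p'(0)\le0$, we have $1\le p\le s$ and $V(z)\le sz$. At the threshold, $\vr V(\beta_k)=m(1-\theta)$, so $\beta_k\to\infty$ as $\vr\to0^+$.

Fix $\ep>0$ and put $a=2s/(k\ep)$. Take $\vr$ so small that $x+a<\beta_k$ and $2\vr s(x+a)/\sigma^2\le k\ep/2$. If $p(x)\le s-\ep$, then $p'\le-k\ep/2$ on $[x,x+a]$, which forces $p(x+a)<0$. This is impossible, so $(s-\ep)x\le xp(x)\le V(x;k)\le sx$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_convex}]
The value function for zero reward also solves the variational inequality for $f$, with $h(z)=-\delta(z-\beta)^+$. By uniqueness, $V$ does not depend on $\delta$, and neither do $\xi^*$ and $\xi^{**}:=\xi^{D^{2\beta}}$. Since $\tau^\beta\le\tau^{2\beta}$ and $V'(2\beta)=1$, inequality \eqref{ver_low} bounds the infimum in the statement from below by
\[
V(x)+\frac c{4\kappa}-\frac{\delta\beta}{2\vr},\qquad
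c:=\inf_\Q\Big\{\|\xi-\xi^*\|^2_{\Q,\tau^\beta}+\|\xi-\xi^{**}\|^2_{\Q,\tau^\beta}\Big\}.
\]
The constant $c$ does not depend on $\delta$, so it is enough to show that $c>0$.

Suppose $c=0$, and take a minimizing sequence $\Q_n$. We may assume that its kernels vanish after $\tau^\beta$. Then $\|\xi^n-\xi^*\|_{\Q_n}\to0$ and $\|\xi^*-\xi^{**}\|_{\Q_n,\tau^\beta}\to0$. Lemma \ref{lem_stab} gives $\|\xi^*-\xi^{**}\|_{\Q^*,\tau^\beta}=0$. However, with positive probability, $\hat X$ enters $[2\beta,\infty)$ before $\tau^\beta$, and $\tau^\beta\le1$. After that entrance, $X^{2\beta}=X^\beta+\beta$, so $\xi^{**}=-\kappa\sigma$ until $\tau^\beta$. On the other hand, $\xi^*<-\kappa\sigma$ on an interval just before $\tau^\beta$, because $V'(0)>1$. This is a contradiction.
\end{proof}

\section{Optimal randomization and the role of the ambiguity parameter}\label{sec_4}

In this section, $f\equiv0$ and $\kappa_*=m/\sigma^2$. For $0\le k\le\kappa_*$ and $0\le z\le\beta_k$, define
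\begin{align*}
H(z,k)&=\frac{2m}{\sigma^2}(\beta_k-z)-2k\big(V(\beta_k;k)-V(z;k)\big)-2\ln V'(z;k),\\
\gamma(k)&=\int_0^{\beta_k}\big(1-e^{H(z,k)}\big)^+dz .
\end{align*}
The next theorem expresses the gap through the lower values at all smaller levels of ambiguity.

\begin{theorem}\label{thm_exact}
Let $f\equiv0$. There is $\bar x<\infty$, depending only on $m$, $\sigma$, and $\vr$, such that the following hold for all $x\ge\bar x$.
\begin{enumerate}
\item[$(1)$] For $0<\kappa\le\kappa_*$,
\[
\Vr(x;\kappa)=\Vu(x;\kappa)=V(x;\kappa)+\frac1\kappa\int_0^\kappa\gamma(k)\,dk .
\]
For $\kappa<\kappa_*$, the strategies \eqref{types} and the kernel \eqref{kernel} below form a saddle point of the randomized game.
\item[$(2)$] For $\kappa\ge\kappa_*$,
\[
\Vr(x;\kappa)=\Vu(x;\kappa)=x+\frac{\kappa_*}\kappa\big(\Vu(x;\kappa_*)-x\big).
\]
In particular, for $\kappa\ge2\kappa_*$ the gap $\Vu-V$ is a positive constant times $1/\kappa$.
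\item[$(3)$] With $g=\partial_k\ln V'(0;k)|_{k=0}$, which is negative,
\[
\Vu(x;\kappa)-V(x;\kappa)=\frac{\sigma^2g^2}{12m}\,\kappa^2+O(\kappa^3)\qquad\text{as }\kappa\to0^+ .
\]
\end{enumerate}
\end{theorem}

The idea comes from \eqref{scale}. If the insurer is still solvent with probability $k/\kappa$, given the Brownian path, then it faces the effective ambiguity $k$. The optimal lottery lowers $k$ gradually along a free boundary, which we construct first.

Write $v(z,k)=V(z;k)$ for $0\le z\le\beta_k$. Primes denote derivatives in $z$, and dots denote derivatives in $k$. We have $v(z,k)=u(z-\beta_k,k)$, in which $u$ solves the autonomous equation $h=0$ with $u(0,k)=(m-\sigma^2k/2)/\vr$ and $u'(0,k)=1$. The point $-\beta_k$ is the first zero of $u$ to the left of the origin, and it is simple. By the implicit function theorem, $\beta_k$ and $v$ are smooth up to the boundary of $\{0\le k\le\kappa_*,\ 0\le z\le\beta_k\}$. Set
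\[
p=v',\qquad\mu=m-\sigma^2kp,\qquad Z=v+k\dot v,\qquad
\calL\phi=\tfrac12\sigma^2\phi''+\mu\phi'-\vr\phi .
\]
The equation $h=0$ and its derivatives in $z$ and $k$ give
\begin{equation}\label{Lid}
\calL v=-\tfrac12\sigma^2kp^2,\qquad\calL p=0,\qquad\calL\dot v=\tfrac12\sigma^2p^2,\qquad\calL Z=0 .
\end{equation}
At $z=0$, we have $v=\dot v=0$. At $z=\beta_k$, we have $p=1$, $p'=0$, $p''=2\vr/\sigma^2$, and $\dot p=0$; the last follows by differentiating $p(\beta_k,k)=1$.

\begin{lemma}\label{lem_fb}
Let $0\le k<\kappa_*$.
\begin{enumerate}
\item[$(a)$] We have $p'<0$ on $[0,\beta_k)$, $\dot p(0,k)<0$, and $(Z/p)'=e^H$.
\item[$(b)$] The function $H(\cdot,k)$ has exactly one zero $w(k)$ in $[0,\beta_k)$. It is negative before $w(k)$ and positive on $(w(k),\beta_k)$. The function $w$ is smooth, $w(0)=0$, and $H'(w(k),k)>0$.
\item[$(c)$] Let $\nu=\dot p/p'$ and $\lambda(k)=\dot w(k)+\nu(w(k),k)$. Then $\lambda(k)>0$, and at $z=w(k)$,
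\begin{equation}\label{fb}
k\nu=Z/p=w-\gamma,\qquad\text{so that}\qquad k\lambda=\frac d{dk}(kw)-\gamma .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $I=\exp\{-\frac2{\sigma^2}\int_z^{\beta_k}\mu\}$, so that $e^H=1/(Ip^2)$. By \eqref{Lid},
\[
(Ip')'=\frac{2\vr}{\sigma^2}Ip,\qquad\big(I(\dot pp-\dot vp')\big)'=Ip^3,\qquad\big(I(Z'p-Zp')\big)'=0 .
\]
At $\beta_k$, the three differentiated quantities equal $0$, $0$, and $1$, respectively. The three claims follow in order.

(b) By (a), $e^{H(0,k)}=1+k\dot p(0,k)/p(0,k)$. So $H(0,k)<0$ for $k>0$, and $H(0,0)=0$. With $r=-p'/p$, we have
\[
H'=2r-\frac{2\mu}{\sigma^2},\qquad r'=r^2-\frac{2\mu}{\sigma^2}r-\frac{2\vr}{\sigma^2}.
\]
Wherever $H'=0$, therefore, $H''=-2r^2-4\vr/\sigma^2+2kp'<0$. Thus, $H(\cdot,k)$ has at most one critical point. At the right end, $H(\beta_k,k)=0$ and $H'(\beta_k,k)=-2(\kappa_*-k)<0$. It follows that $H$ rises to a positive maximum and then falls to $0$, with a non-zero derivative away from the maximum. This proves the claims about the zero. Since $H'(0,0)=2m/\sigma^2>0$, the implicit function theorem shows that $w$ is smooth on all of $[0,\kappa_*)$.

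(c) The function $\nu$ is smooth up to $z=\beta_k$, because there $\dot p$ vanishes and $p'$ has a simple zero. Introduce the derivative along level curves of $p$,
\[
\calD=\partial_k-\nu\,\partial_z .
\]
Then $\calD p=0$, $\calD p'=\nu'p'$, $\calD p''=\nu''p'+2\nu'p''$, and $\calD\mu=-\sigma^2p$. Applying $\calD$ to $\calL p=0$ gives
\begin{equation}\label{nu}
p'\nu''+\Big(2p''+\frac{2\mu}{\sigma^2}p'\Big)\nu'=2pp' .
\end{equation}
Hence, $\nu'(\beta_k,k)=0$ and $(I(p')^2\nu')'=2Ip(p')^2$. So $\nu'<0$ on $[0,\beta_k)$.

Let $K=\calD H$. Using the formula for $H'$, then \eqref{nu}, and then $\calL p=0$, we get on $[0,\beta_k)$
\[
K'=\calD(H')-\nu'H'=2p+\frac{2\mu}{\sigma^2}\nu'=\nu''+\frac{4\vr p\,\nu'}{\sigma^2p'}>\nu'' .
\]
Differentiating $p'(\beta_k,k)=0$ shows that $\nu(\beta_k,k)=\dot p'/p''=-d\beta_k/dk$. Thus, $K(\beta_k,k)=\frac d{dk}H(\beta_k,k)=0$. The function $K-\nu'$ is increasing and vanishes at $\beta_k$, so $K<\nu'<0$ on $[0,\beta_k)$. Since $\dot w=-\dot H/H'$ at $z=w(k)$, we conclude that $\lambda=-K/H'>0$.

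Finally, $Z'=p+k\nu p'$, so (a) gives $e^H=1+(p'/p)(k\nu-Z/p)$. Hence, $k\nu=Z/p$ at $w(k)$. By (a) and (b), $\gamma=\int_0^w(1-e^H)dz=w-Z/p$ there as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_exact}]
Put
\[
\bar x=\frac m\vr+\int_0^{\kappa_*}\frac{w(k)}k\,dk .
\]
This is finite, because $w$ is bounded and $w(k)=O(k)$ near $0$. Let $x\ge\bar x$. In Steps 1--3, we assume $0<\kappa<\kappa_*$.

\medskip
\emph{Step 1: The strategies.}
For $k\in[0,\kappa]$, let $a(k)=\beta_k-w(k)>0$ and $y(k)=\int_k^\kappa\lambda$. By Lemma \ref{lem_fb}(c), $y$ is strictly decreasing. We construct continuous adapted processes
\[
Y_t=a(\kappa)+mt+\sigma W_t+\ell_t-C_t\in[0,a(k_t)],\qquad k_t=y^{-1}\big(\ell_t\wedge y(0)\big),
\]
in which $\ell$ and $C$ are non-decreasing, start at $0$, and grow only when $Y_t=0$ and $Y_t=a(k_t)$, respectively. To do so, reflect $Y$ downward at the current level $a(k_t)$ until it hits $0$. Then reflect it upward at $0$ until it hits $a(k_t)$, and repeat. Each stage requires an oscillation of $\hat X$ of size at least $\min_{[0,\kappa]}a>0$, so the stages do not accumulate.

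Let $\pi^\star$ draw $j$ uniformly from $(0,\kappa)$ and then play
\begin{equation}\label{types}
D^{(j)}_t=x-a(\kappa)-y(j)+C_t .
\end{equation}
The initial payment is non-negative, because \eqref{fb} gives
\[
a(\kappa)+y(0)=\beta_\kappa+\int_0^\kappa\nu(w(k),k)\,dk\le\bar x .
\]
The surplus under $D^{(j)}$ is $Y_t+y(j)-\ell_t$. Ruin occurs when $\ell$ first reaches $y(j)$, and $Y=0$ at that time. So the insurer is solvent at time $t$ exactly when $j<k_t$. By \eqref{fb}, $\int_0^\kappa y=\int_0^\kappa k\lambda=\kappa w(\kappa)-\int_0^\kappa\gamma$. Therefore,
\begin{equation}\label{avg}
\frac1\kappa\int_0^\kappa R(D^{(j)})\,dj=x-\beta_\kappa+\frac1\kappa\int_0^\kappa\gamma(k)\,dk+\frac1\kappa\int_0^\infty e^{-\vr t}k_t\,dC_t .
\end{equation}

Set $U_t=Y_t+w(k_t)\in[w(k_t),\beta_{k_t}]$, and let $\Q^\star$ have the bounded kernel
\begin{equation}\label{kernel}
\xi^\star_t=-\sigma k_t\,p(U_t,k_t).
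\end{equation}
Let $T=\inf\{t:k_t=0\}$. Until $T$, we have $d\ell=-\lambda(k)dk$, so $dU=d\hat X-dC-\nu\,dk$. Thus, for smooth $\phi(z,k)$,
\begin{equation}\label{ito}
d\phi(U,k)=\tfrac12\sigma^2\phi''dt+\phi'\,(d\hat X-dC)+\calD\phi\,dk+\one_{\{t>T\}}\phi'(0,0)\,d\ell .
\end{equation}
Here, $dk$ is carried by $\{U=w(k)\}$, and $dC$ is carried by $\{U=\beta_k\}$.

\medskip
\emph{Step 2: $\Q^\star$ is a best response to $\pi^\star$.}
Take $\phi=kv$ in \eqref{ito}. At $z=w(k)$, equation \eqref{fb} gives $\calD\phi=Z-k\nu p=0$. Also, $\phi'(0,0)=0$ and $\phi'(\beta_k,k)=k$. For $\Q$ with $\|\xi\|_\Q<\infty$, we get, up to a martingale,
\[
d\phi-\vr\phi\,dt=\tfrac12\big((\xi-\xi^\star)^2-\xi^2\big)dt-k\,dC .
\]
Since $\phi$ is bounded and $(U_0,k_0)=(\beta_\kappa,\kappa)$,
\[
\E^\Q\int_0^\infty e^{-\vr t}k_t\,dC_t+\tfrac12\|\xi\|_\Q^2=\kappa V(\beta_\kappa;\kappa)+\tfrac12\|\xi-\xi^\star\|_\Q^2 .
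\]
Combining this with \eqref{avg} and $x\ge\beta_\kappa$ gives
\begin{equation}\label{lower}
J(x,\pi^\star,\Q)=V(x;\kappa)+\frac1\kappa\int_0^\kappa\gamma(k)\,dk+\frac1{2\kappa}\|\xi-\xi^\star\|_\Q^2 .
\end{equation}
If $\|\xi\|_\Q=\infty$, then both sides are infinite.

\medskip
\emph{Step 3: Every $D^{(j)}$ is a best response to $\Q^\star$.}
Define
\[
A(z,k)=Z+(\gamma(k)-z)p=p\int_{w(k)}^z\big(e^H-1\big).
\]
Then $A\ge0$, and $\calL A=-\sigma^2p'-\mu p$ by \eqref{Lid}. Both $A$ and $A'$ vanish along the curve $z=w(k)$, so $\calD A=0$ there and $A'(0,0)=0$. Moreover, $A'(\beta_k,k)=0$, because $p'$ and $H$ vanish at $\beta_k$.

For $D\in\calA(x)$, put $\Phi_t=A(U_t,k_t)+p(U_t,k_t)X_t$, which is non-negative until ruin. Under $\Q^\star$, the drift of $\hat X$ is $\mu(U,k)$. Use \eqref{ito}, together with $\calD p=0$ and $p'(\beta_k,k)=0$. Up to a local martingale,
\begin{align*}
d\Phi-\vr\Phi\,dt&=\big(\calL A+X\calL p+\mu p+\sigma^2p'\big)dt-p\,dD+\one_{\{t>T\}}Xp'(0,0)\,d\ell\\
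&=-p\,dD+\one_{\{t>T\}}Xp'(0,0)\,d\ell\ \le\ -dD .
\end{align*}
By localization,
\begin{equation}\label{upper}
\E^{\Q^\star}R(D)\le\Phi_{0^-}=x+\alpha(\kappa),\qquad\alpha(\kappa):=A(\beta_\kappa,\kappa)\ge0 .
\end{equation}
Equality holds for every $D^{(j)}$. Indeed, its surplus is bounded, it pays only when $p=1$, its ruin occurs no later than $T$, and $A=X=0$ at ruin. Together with \eqref{lower}, this shows that
\[
\sup_DJ(x,D,\Q^\star)=J(x,\pi^\star,\Q^\star)=\inf_\Q J(x,\pi^\star,\Q),
\]
which proves (1) for $\kappa<\kappa_*$.

\medskip
\emph{Step 4: The case $\kappa\ge\kappa_*$.}
Let $M(k)=k\big(V(x;k)-x\big)+\int_0^k\gamma$. This function is continuous on $[0,\kappa_*]$ and does not depend on $x\ge\bar x$. Fix $k\in(0,\kappa_*)$. By \eqref{scale} with $\theta=k/\kappa$, we have $\Vr(x;\kappa)\ge x+M(k)/\kappa$.

For an upper bound, use the measure $\Q^\star$ constructed for the parameter $k$. By \eqref{lower} and the equality case of \eqref{upper}, its entropy is $M(k)-k\alpha(k)\le M(k)$. Hence,
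\[
\Vu(x;\kappa)\le x+\alpha(k)+M(k)/\kappa .
\]
Since $p\ge1$, we have $H\le2(\kappa_*-k)\beta_k$. So $\alpha(k)=\int_{w(k)}^{\beta_k}(e^H-1)\to0$ as $k\uparrow\kappa_*$. In the limit, $\Vr(x;\kappa)=\Vu(x;\kappa)=x+M(\kappa_*)/\kappa$. This proves (1) at $\kappa_*$. It also proves (2), because $M(\kappa_*)>0$ and $V(x;\kappa)=x$ for $\kappa\ge2\kappa_*$.

\medskip
\emph{Step 5: Small $\kappa$.}
By Lemma \ref{lem_fb} and its proof, $\dot H(0,0)=g<0$ and $H'(0,0)=2m/\sigma^2$. Therefore, $w(k)=-\sigma^2gk/(2m)+O(k^2)$, and
\[
\gamma(k)=\frac m{\sigma^2}w(k)^2+O(k^3)=\frac{\sigma^2g^2}{4m}k^2+O(k^3).
\]
Averaging over $[0,\kappa]$ gives (3).
\end{proof}

\begin{remark}
Theorem \ref{thm_exact} needs enough initial surplus for every outcome of the lottery to make its initial payment in \eqref{types}. We have not computed $\Vr$ for smaller $x$ or for $f\not\equiv0$. We also do not know whether the factor $3$ in Theorem \ref{thm_gap} can be lowered to $2$ for non-concave rewards.
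\end{remark}

\end{document}
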